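# Asymptotically Sharp Limits of Low-Rank Tracking and Subspace Switching in a Spiked Fisher Model

Claude

*Autonomous unpublished manuscript*

## Abstract

The Alice optimizer tracks the leading eigenspace of a structured Fisher matrix through rank-$r$ projections of the gradient, which it switches during training. This paper determines how well such tracking can work in a stationary spiked model. Gradient columns are independent $N(0,I_m+\theta XX^T)$ vectors, where $X$ has $l\le r$ orthonormal columns, and only their adaptively chosen projections are observed. Suppose $r>2l$ and $m/r\to\infty$. We prove that reaching squared sine error $\varepsilon\le 1/2$ with probability tending to one requires
$$(1-o(1))\,\frac{m^2}{\theta^2(r-l)}\Big[\log\frac mr+(1+\theta)\frac{1-\varepsilon}{\varepsilon}\Big]$$
columns, regardless of memory and switching rule. For known $\theta\le(m/r)^{1/3}$ and $\varepsilon\ge1/m$, the bound is attained, including its constant, by a rule that mixes $l$ leading directions with $r-l$ random ones. The lower bound also holds for $r\le 2l$ with another explicit constant. In particular, PCA from adaptive projections has an unavoidable logarithmic burn-in, which PCA from full samples does not have.

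## 1 Introduction

Low-rank optimizers reduce the memory needed to train large language models by keeping their states in a small subspace (Zhao et al., 2024). That subspace has to be learned from noisy gradients, and a state confined to it says little about the directions outside.

Gong et al. (2025) meet this difficulty when they convert Eigen-Adam into the low-rank optimizer Alice. Eigen-Adam needs the eigenvectors of $\mathbb E[GG^T]$. Alice accumulates only the $r\times r$ matrix $U^TGG^TU$, a step called *tracking*. To explore new directions, it periodically keeps $l$ leading vectors and replaces the other $r-l$ by random vectors from the complement, a step called *switching*. Their subspace switching proposition explains why exploration is needed, and their ablations support the rule. Neither says how much data tracking needs, or whether another rule could need less.

This paper answers both questions in a spiked model, asymptotically in $m/r$. With $s=(1-\varepsilon)/\varepsilon$, the answer compares with full-rank estimation as follows.

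| Information per column | Columns needed for error $\varepsilon$ | Regime |
|---|---|---|
| Whole column, sample PCA (Paul, 2007) | $\frac m{\theta^2}\,[1+(1+\theta)s]$ | $l,\theta,\varepsilon$ fixed, $m\to\infty$ |
| Best adaptive rank-$r$ projection (this paper) | $\frac m{r-l}\cdot\frac m{\theta^2}\,[\log\frac mr+(1+\theta)s]$ | Assumptions of Theorem 4.1, $m/r\to\infty$ |

Low-rank tracking therefore has two costs. Learning slows by the factor $m/(r-l)$, and the constant $1$ in the detection threshold becomes $\log(m/r)$.

The contributions are:

- A lower bound for every adaptive tracker in this model, uniform over $l\le r$, $\theta>0$ and $\varepsilon\le1/2$ as $m/r\to\infty$ (Theorem 3.1).
- A matching algorithm for $r>2l$, known $\theta\le (m/r)^{1/3}$ and $\varepsilon\ge 1/m$. It keeps the form of Alice's switching step and changes how the leading vectors are updated (Theorem 4.1).
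- An exact integration-by-parts identity that converts Fisher information into progress in principal angles. It covers the burn-in and the final phase together (Proposition 2).

## 2 Preliminaries

### 2.1 Basic notations and setup

A *frame* is a matrix with orthonormal columns. The spectral, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$. A subspace and its orthogonal projector share one symbol. Logarithms are natural.

Gradients are $m\times n$ matrices. Their columns, listed over all steps as $g_1,g_2,\dots$, are independent with
$$g_i\sim N(0,Q),\qquad Q=I_m+\theta XX^T,$$
where $X\in\mathbb R^{m\times l}$ is an unknown frame. The empirical Fisher matrix is then $I_n\otimes Q$. It lies exactly in the Eigen-Adam family, so there is no structural approximation error.

For $1\le l\le r$ and $0<\varepsilon\le1/2$, define
$$L=\log\frac mr,\qquad s=\frac{1-\varepsilon}\varepsilon,\qquad r_*=\begin{cases}r-l,&r>2l,\\ \dfrac{(r+1)^2}{4(l+1)},&r\le 2l,\end{cases}$$
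$$\Lambda=L+(1+\theta)s,\qquad N_*=\frac{m^2\Lambda}{\theta^2r_*}.$$

### 2.2 Low-rank trackers

A *rank-$r$ tracker* chooses a frame $U_i\in\mathbb R^{m\times r}$ as a measurable function of its earlier observations and a random seed. It then observes $\sigma_i=U_i^Tg_i$. After $N$ columns it outputs a frame $V\in\mathbb R^{m\times l}$. It *succeeds* if
$$\|(I-VV^T)X\|^2\le\varepsilon .$$
A *block* is a run of columns that share one $U$. Memory and computation are unrestricted.

Alice's projected moments and its state $\sum\sigma_i\sigma_i^T$ are functions of such observations. Alice also mixes in one unprojected gradient at each switch, with weight $10^{-3}$ in the reported experiments, and uses column norms for compensation. Those two inputs are outside the model.

## 3 Tracking: a lower bound for every switching rule

**Theorem 3.1 (Limit of low-rank tracking).** *There is an absolute constant $C$ with the following property. Let $1\le l\le r\le m/8$, $\theta>0$ and $0<\varepsilon\le1/2$, and let $X$ be uniformly distributed. Every rank-$r$ tracker that uses $N$ columns satisfies*
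$$\mathbb P(\text{success})\le \frac N{N_*}+C\,\frac{\log L}{L}.$$

Thus success probability $1-o(1)$ requires $(1-o(1))N_*$ columns as $m/r\to\infty$. For example, finding one eigenvector from two adaptive measurements per sample requires at least $(8/9-o(1))\,m^2\log m/\theta^2$ samples.

The proof (App. B.3) compares the information that columns supply with the information that an improved estimate consumes.

### 3.1 Supply: information in one projected column

Let $h$ be the gradient, with respect to $X\in\mathbb R^{m\times l}$, of the log-density of one observation $U^Tg$.

**Proposition 1 (Weighted Fisher information).** *Fix $X$, $U$ and a projector $P$. Let $Z_0\succeq0$ and $X_0\in\mathbb R^{m\times l}$ satisfy $X_0Z_0X_0^T\preceq I-P$. Put $Z=\theta I+Z_0$ and $e=\|U^T(X-X_0)Z_0^{1/2}\|_F^2$. Then $\mathbb Eh=0$ and*
$$\mathbb E\|PhZ^{1/2}\|_F^2\le\theta^2l\,r_*\big(1+8\sqrt{e/l}+4e/l\big).$$

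In the application, $X_0$ is the part of $X$ already found and $P$ removes the directions already known. New information comes from correlations between known and unknown directions. If $U$ spends $a$ dimensions on the former, it sees about $a(r-a)$ such correlations. When $r>2l$, the best choice is $a=l$.

### 3.2 Demand: information consumed by a better subspace

The analysis maintains a growing subspace $E$ and conditions on $EX$. Let $\mathcal F$ be the history of the seed, the observations and these values. A *reveal* replaces $E$ by an $\mathcal F$-measurable subspace $E'\supseteq E$ and adds $E'X$ to the history. Reveals are not shown to the tracker. Define
$$R=(I-E)X,\qquad \Delta=R^TR,\qquad S=\Delta^{-1}-I,$$
and let $P$ project onto the orthogonal complement of $E+\operatorname{range}X$. The eigenvalues of $S$ are the squared cotangents of the principal angles between $X$ and $E$. Primes denote the same objects for $E'$. Let $H$ be the sum of the scores $h$ of all observations so far.

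**Proposition 2 (Cost of a reveal).** *Let $X$ be uniform and let $Z\succeq0$ be $\mathcal F$-measurable. Put $k=\dim E'-\dim E$, and suppose $m_0=m-\dim E'-l-1\ge1$. With $M=R'\Delta'^{-1}-R\Delta^{-1}$,*
$$m_0\,\mathbb E[\operatorname{tr}Z(S'-S)\mid\mathcal F]=k\operatorname{tr}Z(I+S)-\mathbb E[\langle H,MZ\rangle\mid\mathcal F].\tag{1}$$
*Consequently,*
$$\mathbb E[\operatorname{tr}Z(S'-S)\mid\mathcal F]\le\frac{\mathbb E[\|(P-P')HZ^{1/2}\|_F^2\mid\mathcal F]}{m_0^2}+\frac{2k}{m_0}\operatorname{tr}Z(I+S).\tag{2}$$

The two propositions fit together through the concave potential
$$\Phi(S)=\log\det(I+S/s_0)+(1+\theta)\operatorname{tr}S,\tag{3}$$
where $s_0$ is slightly larger than $r/m$. Its gradient is an admissible weight $Z$ in Proposition 1. Its two terms produce the two terms of $\Lambda$.

## 4 Switching: leading basis and random complement attain the bound

**Theorem 4.1 (Optimal switching).** *For every $\delta>0$ there is $C_\delta$ with the following property. Suppose*
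$$r>2l,\qquad m\ge C_\delta r,\qquad 0<\theta\le(m/r)^{1/3},\qquad 1/m\le\varepsilon\le1/2 .$$
*Then a tracker that knows $\theta$ succeeds for every $X$ with probability at least $1-\delta$. It uses at most $(1+\delta)N_*$ columns and at most $C_\delta(m/r)\log(1/\varepsilon)$ blocks.*

The tracker is Algorithm 1, run with a sufficiently small value of its parameter $\delta$. The scalar $t$ is a deterministic target for $\tan^2(V,X)$, the squared tangent of the largest principal angle. The constant $C_1$ is absolute, and $C_0$ is a large integer depending on $\delta$.

**Algorithm 1: Damped subspace switching**

1. Set $t=m/(C_0r)$ and initialize $V$ by Lemma 2 (App. B.5).
2. While $t>1/s$, run the following *stage*.
   - Set
   $$d=\min\Big\{m-l,\Big\lceil\frac{m-l}t\Big\rceil\Big\},\quad \tau=\delta\frac{1+\theta+t}{t},\quad \beta=\delta\frac{1+\theta+t}{1+t},\quad b=\Big\lceil\frac{\tau(m-l)^2}{\theta^2d}\Big\rceil .$$
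   - Draw a uniform frame $W\in\mathbb R^{m\times d}$ orthogonal to $V$. Split it into groups $W_j$ of $r-l$ columns. The last group may be shorter.
   - For each $j$, run a block of $b$ columns with $U=[V,W_j]$. Partition its tracking state $\widetilde Q=\sum\sigma_i\sigma_i^T$ accordingly, and set $B_j=\widetilde Q_{21}\widetilde Q_{11}^{-1}$.
   - Replace $V$ by an orthonormal basis of
   $$\widetilde V=V+\frac{\beta(m-l)}{\theta d}\sum_jW_jB_j,$$
   and replace $t$ by $(1-\delta+C_1\delta^2)t$.
3. Return $V$.

Apart from its random seed, the algorithm carries $O(mr)$ numbers between observations. The unlimited memory allowed in Theorem 3.1 therefore gives no first-order gain in this regime.

**Proposition 3 (One stage).** *Let $\delta$ be sufficiently small and $C_0$ sufficiently large, and make the assumptions of Theorem 4.1. Suppose $\tan^2(V,X)\le t\le m/(C_0r)$ at the start of a stage. Then the new frame satisfies*
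$$\tan^2(V,X)\le(1-\delta+C_1\delta^2)t,$$
*except with probability $Ce^{-cd}+Cm\,e^{-cm^{1/3}}$, where $c,C>0$ depend only on $\delta$.*

**Blocks of whole gradients.** An optimizer changes $U$ only every $K$ steps, that is, every $nK$ columns. Rounding each block up costs at most $C_\delta nK(m/r)\log(1/\varepsilon)$ extra columns. This is $o(N_*)$ when $nK=O(m)$ and $\theta=O(1)$, because $\log(1/\varepsilon)/(L+s)\to0$ uniformly in $\varepsilon$. Under these additional conditions, the optimal number of steps is $(1+o(1))N_*/n$.

**Number of switches.** For fixed $\varepsilon$ and $\delta$, the $O(m/r)$ blocks of Theorem 4.1 are optimal in order. To see this, take $X$ uniform and a tracker with $J$ blocks, where $(J+1)r\le m$. Reveal each block's subspace before it is used, and reveal the output at the end. Pad each reveal to $r$ new dimensions.

The likelihood then depends on $X$ only through $EX$, so $R$ stays rotation invariant in $E^\perp$. Induction gives $\mathbb E[X^TEX]=(\dim E/m)I$. Hence $(1-\varepsilon)\mathbb P(\text{success})\le(J+1)r/m$.

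## 5 Related Work

**PCA from projected samples.** Gonen et al. (2016) study subspace learning when only a few coordinates of each sample are seen. Ongie et al. (2017) propose measuring along the current estimate together with random directions.

The closest work is Saad-Falcon et al. (2025). They analyze a compressed Oja iteration with $r=2$ and $l=1$. For fixed $\theta$ they obtain error $O(m^2/N)$ after a warm-up, and they give Assouad-type lower bounds. That rate corresponds to the second term of $N_*$. To our knowledge, the necessity of the logarithmic term for all algorithms is new, as are the sharp constants and the treatment of growing $l$ and $r$. Algorithm 1 is a blocked relative of these methods.

Bandit PCA (Kotłowski and Neu, 2019; Blanchard et al., 2026) has similar feedback, but concerns regret against an adversary.

**Burn-in and adaptive lower bounds.** Logarithmic search phases are known for online SGD (Ben Arous et al., 2021). Rajaraman et al. (2024) bound the burn-in of ridge bandits through differential equations, up to logarithmic factors. Geometric growth of information underlies the bounds of Price and Woodruff (2013) and Kacham and Woodruff (2023) for linear measurements. Simchowitz et al. (2018) prove such a bound for matrix-vector queries, and the idea of a determinant potential for several spikes comes from their work.

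Proposition 2 belongs to the family of van Trees inequalities (Gill and Levit, 1995) and resembles the Wishart identity of Haff (1979). Barnes et al. (2020) use traces of Fisher information for estimation under communication limits. Revealing side information to simplify a posterior is familiar from pinning arguments (Montanari, 2008).

**Memory-efficient optimizers.** GaLore (Zhao et al., 2024) takes its subspace from an unprojected gradient, so our model does not cover it. Thomas (2026) presents evidence that much of the movement of such subspaces is estimation noise, which motivates a statistical treatment of subspace selection.

## 6 Conclusion

In the spiked model and under the assumptions of Theorem 4.1, no switching rule improves to first order on $l$ leading vectors mixed with a random complement, once the leading vectors are updated suitably. All configurations reported for Alice satisfy $r>2l$.

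The results have three limits. They concern estimation of a fixed eigenspace and do not bound training loss. They are asymptotic in $m/r$, which is a small constant in the experiments of Gong et al. (2025). Finally, the constant is shown to be sharp only for $r>2l$ and success probability tending to one.

## A Background

The upper bound uses the following standard facts. The first two follow from Chapters 4, 5 and 7 of Vershynin (2018).

**(F1)** The singular values of a $p\times q$ standard Gaussian matrix, $p\ge q$, lie in $\sqrt p\pm(\sqrt q+x)$ with probability at least $1-2e^{-x^2/2}$.

**(F2)** Let $W$ be a uniform $d$-frame and $Y$ a fixed $l$-frame in $\mathbb R^p$. For $0<\eta<1$,
$$\mathbb P\big(\|\tfrac pdY^TWW^TY-I\|>\eta\big)\le 2e^{Cl-c\eta^2d}.$$
Also, $\|W^TY\|^2\le C(d+l+x)/p$ with probability at least $1-2e^{-x}$.

**(F3)** (Anderson's inequality.) Decreasing the covariance of a centered Gaussian vector cannot decrease the probability of a symmetric convex set.

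## B Theory and proof

**Lemma 1 (Posterior).** *Let $X$ be uniform. Given $\mathcal F$, the matrix $R$ lies on*
$$\mathcal M=\{R:\ ER=0,\ R^TR=\Delta\}.$$
*Its density with respect to the rotation-invariant measure on $\mathcal M$ is proportional to the likelihood of the observations at $X=EX+R$.*

*Proof.* The matrix $\Delta=I-X^TEX$ is $\mathcal F$-measurable. The claim holds initially. An observation multiplies the density by its likelihood, since its frame is $\mathcal F$-measurable. A reveal conditions on $(E'-E)R$. The invariant measure conditioned on this value is invariant under rotations of $E'^\perp$, which act transitively on the new manifold. ∎

### B.1 Proof of Proposition 1

Let $\Sigma=I+\theta U^TXX^TU$ and $\xi=\Sigma^{-1/2}U^Tg\sim N(0,I_r)$. Differentiating the Gaussian log-density gives
$$h=\theta\,U\Sigma^{-1/2}(\xi\xi^T-I)\Sigma^{-1/2}U^TX,$$
so $\mathbb Eh=0$. Put
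$$A=\Sigma^{-1/2}U^TXZX^TU\Sigma^{-1/2},\qquad B=\Sigma^{-1/2}U^TPU\Sigma^{-1/2}.$$
The Gaussian fourth-moment formula yields
$$\mathbb E\|PhZ^{1/2}\|_F^2=\theta^2(\operatorname{tr}A\operatorname{tr}B+\operatorname{tr}AB).\tag{4}$$

Define
$$A_0=\Sigma^{-1/2}U^T(\theta XX^T+X_0Z_0X_0^T)U\Sigma^{-1/2}.$$
The hypothesis gives $A_0+B\preceq I$ and $\|U^TX_0Z_0^{1/2}\|_F^2\le l$. Since $\Sigma\succeq I$,
$$\|A-A_0\|_1\le2\sqrt{le}+e.$$

Let $\Pi$ be a rank-$l$ projector whose range contains that of $A$, and set $A_1=\Pi A_0\Pi$. Then $\|A-A_1\|_1\le\|A-A_0\|_1$. With $a=\operatorname{tr}A_1\in[0,l]$, we have $\operatorname{tr}B\le r-a$ and $\Pi B\Pi\preceq\Pi-A_1$. Hence
$$\operatorname{tr}A_1\operatorname{tr}B+\operatorname{tr}A_1B\le a(r-a)+a-\operatorname{tr}A_1^2\le a(r+1)-\frac{l+1}{l}a^2 .$$
The maximum over $[0,l]$ is attained at $a=l$ if $r>2l$, and at $a=l(r+1)/(2l+2)$ otherwise. In both cases it equals $lr_*$.

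Replacing $A_1$ by $A$ changes the left side by at most $(r+1)(2\sqrt{le}+e)$, because $0\preceq B\preceq I$. The claim follows from (4) and $r+1\le4r_*$. ∎

### B.2 Proof of Proposition 2

We have $EM=0$ and $X^TM=I-I=0$. The columns of $M$ lie in $E'+\operatorname{range}X$, and $R^TR'=\Delta'$. Therefore
$$M=(P-P')M,\qquad M^TM=\Delta'^{-1}-\Delta^{-1}=S'-S.\tag{5}$$
In particular, $\zeta=MZ$ is a tangent field on $\mathcal M$ with $R^T\zeta=0$.

**Divergence formula.** For such a field, the divergence with respect to the invariant measure is
$$\operatorname{div}\zeta=\sum_{w}\sum_{j=1}^l w^T\big(\partial_{we_j^T}\zeta\big)e_j,\tag{6}$$
where $w$ runs over an orthonormal basis of $\operatorname{range}P$.

Indeed, the linear map $R\mapsto\Omega=R\Delta^{-1/2}$ sends $\mathcal M$ to a Stiefel manifold with its surface measure. The tangent space there is the orthogonal sum of the span of the $we_j^T$ and the space $\{\Omega A:A^T=-A\}$. Moving in the second space preserves $\operatorname{range}R$. The derivative of $\zeta$ in those directions is thus orthogonal to $\operatorname{range}R$ and contributes nothing. The trace over the first space is unchanged by the linear map, which gives (6).

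**Computation.** Along $we_j^T$, the derivative of $\Delta$ is zero. So the derivative of $R\Delta^{-1}$ is $we_j^T\Delta^{-1}$. The derivative of $R'\Delta'^{-1}$ is
$$P'we_j^T\Delta'^{-1}-R'\Delta'^{-1}e_jw^TR'\Delta'^{-1}.$$
Now $w^TR'\Delta'^{-1}=w^TM$, $\operatorname{tr}P'=m_0+1$ and $\operatorname{tr}P=m_0+1+k$. Substituting in (6),
$$\begin{aligned}\operatorname{div}\zeta&=(m_0+1)\operatorname{tr}Z\Delta'^{-1}-\operatorname{tr}ZM^TM-(m_0+1+k)\operatorname{tr}Z\Delta^{-1}\\&=m_0\operatorname{tr}Z(S'-S)-k\operatorname{tr}Z(I+S).\end{aligned}$$

**Integration by parts.** By Lemma 1, the posterior density is smooth and positive on the compact manifold $\mathcal M$. Its logarithmic derivative along $\zeta$ is $\langle H,\zeta\rangle$. Hence
$$\mathbb E[\operatorname{div}\zeta+\langle H,\zeta\rangle\mid\mathcal F]=0,$$
which is (1), provided the singular set of $\zeta$ contributes nothing.

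To check this, let $\omega$ be the least singular value of $R'$. Then $\zeta=O(\omega^{-1})$ and $\operatorname{div}\zeta=O(\omega^{-2})$. Under the invariant measure, $\Delta^{-1/2}\Delta'\Delta^{-1/2}$ has a matrix beta distribution, whose inverse has finite mean for $m_0\ge1$. So $\omega^{-2}$ is integrable. Cutting $\zeta$ off linearly between $\omega=\eta$ and $\omega=2\eta$ introduces an error $O(\mathbb E[\omega^{-2}\mathbf 1_{\omega\le2\eta}\mid\mathcal F])$, which tends to zero with $\eta$.

Finally, (5) gives
$$|\langle H,MZ\rangle|\le\frac{m_0}2\operatorname{tr}Z(S'-S)+\frac1{2m_0}\|(P-P')HZ^{1/2}\|_F^2 .$$
Inserting this in (1) proves (2). ∎

### B.3 Proof of Theorem 3.1

We may assume that $N\le N_*$ and that $L$ exceeds a large absolute constant. Let $p$ be the success probability. If the tracker succeeds and $E\supseteq\operatorname{range}V$, then $\Delta\preceq\varepsilon I$, so $S\succeq sI$. Recall that $s\ge1$.

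**Case 1: $(1+\theta)s>L^2$.** Keep $E=0$ during the run, and reveal $\operatorname{range}V$ at the end. Apply Proposition 1 with $P=I-XX^T$, $X_0=X$ and $Z_0=I$, so that $e=0$. The scores are martingale differences given $X$, and therefore
$$\mathbb E\|PHZ^{1/2}\|_F^2\le N\theta^2lr_*=m^2l\Lambda N/N_* .$$
With $m_0=m-2l-1$, inequality (2) gives
$$p\,l(1+\theta)s\le\frac{m^2}{m_0^2}\,l\Lambda\frac N{N_*}+\frac{2l^2(1+\theta)}{m_0}.$$
Since $(1+\theta)s\ge(1-1/L)\Lambda$ and $l/m\le e^{-L}$, we obtain $p\le N/N_*+O(1/L)$.

**Case 2: $(1+\theta)s\le L^2$.** Then $\Lambda\le2L^2$ and $1+\theta\le L^2$. Set $q=\lceil L^5\rceil$ and $s_0=L^5r/m\le 1$. Use the potential (3), with gradient
$$Z=(S+s_0I)^{-1}+(1+\theta)I.$$

*Reveal rule.* Start with $E=0$. After the tracker chooses $U_i$, and before it observes $\sigma_i$, consider $E'=E+\operatorname{range}U_i$. Reveal it if
$$\mathbb E[\operatorname{tr}Z(S'-S)\mid\mathcal F]>l/L^2.\tag{7}$$
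Stop the analysis immediately after the $q$-th such reveal. If this never happens, finish by revealing $E+\operatorname{range}V$. There are at most $q$ reveals, and each has $m_0\ge\underline m:=m-(q+2)r$.

*Supply.* At an observation, apply Proposition 1 with $X_0=EX$ and $Z_0=I+(S+s_0I)^{-1}$. Since $X_0^TX_0=S(I+S)^{-1}$, the matrix $X_0Z_0^{1/2}$ is a contraction with range in $E$. Thus $X_0Z_0X_0^T\preceq E\preceq I-P$, as required.

If $U_i$ has just been revealed, then $e=0$. Otherwise,
$$e\le\operatorname{tr}Z_0(\Delta-\Delta')\le\operatorname{tr}Z\Delta^{-1}(\Delta-\Delta')\Delta^{-1}\le\operatorname{tr}Z(S'-S).$$
The first step uses $U_iU_i^T\preceq E'$. The second uses $Z_0\preceq Z$, $\Delta\preceq I$ and $Z\Delta=\Delta Z$. The third is operator convexity of the inverse. Since (7) failed, $\mathbb E[e\mid\mathcal F]\le l/L^2$.

Let $\Psi=\|PHZ^{1/2}\|_F^2$. The new score has mean zero given $X$ and $\mathcal F$. So each observation increases $\mathbb E\Psi$ by at most $(1+12/L)\theta^2lr_*$.

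At a reveal we have $Z'\preceq Z$, so $\Psi$ falls by at least $\|(P-P')HZ^{1/2}\|_F^2$. Since $\Psi$ starts at zero and stays nonnegative,
$$\mathbb E\sum_{\text{reveals}}\|(P-P')HZ^{1/2}\|_F^2\le(1+12/L)\,m^2l\Lambda N/N_*.\tag{8}$$

*Demand.* Let
$$\mathcal G=\mathbb E\sum_{\text{reveals}}\operatorname{tr}Z(S'-S).$$
This is finite, by (2), (8) and induction over the at most $q$ reveals. Concavity gives $\mathbb E\Phi(S_{\rm end})\le\mathcal G$. At every reveal,
$$\operatorname{tr}Z(I+S)\le l/s_0+lL^2+\Phi(S_{\rm end}).$$
Summing (2) and using (8),
$$\mathcal G\le(1+12/L)\frac{m^2}{\underline m^2}\,l\Lambda\frac N{N_*}+\frac{2qr}{\underline m}\Big(\frac l{s_0}+lL^2+\mathcal G\Big).$$
Here $qr/m=O(L^5e^{-L})$, $qr/(ms_0)=O(1)$ and $\Lambda\ge L$. It follows that
$$\mathcal G\le l\Lambda\big(N/N_*+O(1/L)\big).\tag{9}$$

*Conclusion.* By (7) and (9), the expected number of reveals triggered by (7) is at most $\mathcal GL^2/l=O(L^4)$. So the analysis is stopped early with probability $O(1/L)$. If it is not stopped and the tracker succeeds, then
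$$\Phi(S_{\rm end})\ge l\big(\log(1/s_0)+(1+\theta)s\big)=l(\Lambda-5\log L).$$
Hence
$$\big(p-O(1/L)\big)(\Lambda-5\log L)\le\Lambda\big(N/N_*+O(1/L)\big).$$
Dividing by $\Lambda\ge L$ proves the theorem. ∎

### B.4 Proof of Proposition 3

Constants in $O(\cdot)$ are absolute in this proof, and matrix errors are in spectral norm.

**Coordinates.** The stage commutes with a change of orthonormal basis in $\operatorname{range}V$. Using principal vectors, write
$$V=XC+X_\perp D,\qquad Y=XD-X_\perp C .$$
Here $C$ and $D$ are the diagonal matrices of cosines and sines, and $X_\perp$ is a frame orthogonal to $X$. Then $Y$ is a frame orthogonal to $V$, and $X=VC+YD$.

Put $T=D^2C^{-2}=\operatorname{diag}(t_i)$, $\nu=(m-l)/d$ and $\mu=\min(1,t)$. Then
$$t_i\le t,\qquad\|D\|^2\le\mu,\qquad t/2\le\nu\mu\le t .$$
Let $\Gamma=\beta(I+\theta C^2)^{-1}$. Its diagonal entries satisfy
$$\gamma_i=\beta\frac{1+t_i}{1+\theta+t_i}\in[\delta t_i/t,\ \delta].\tag{10}$$

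**The update.** The matrix $B_j$ is the least-squares coefficient of $W_j^Tg$ on $V^Tg$. Its population value is $\theta W_j^TYDC(I+\theta C^2)^{-1}$. Multiply its error on the right by $\sqrt{b/d}\,(I+\theta C^2)^{1/2}$, and stack the results into $\Xi\in\mathbb R^{d\times l}$. With $\Theta=\nu WW^TY-Y$, direct substitution gives
$$\widetilde VC^{-1}=X(I+D^2\Gamma)+X_\perp T^{1/2}(I-C^2\Gamma)+\mathcal E,\qquad \mathcal E=\Theta D\Gamma+W\Xi\rho .\tag{11}$$
The matrix $\rho$ is diagonal, with
$$\rho_i^2=\frac{\beta^2\nu^2d}{\theta^2b}\cdot\frac{(1+t_i)^2}{1+\theta+t_i}\le\frac\beta\tau(1+t_i)\gamma_i\le t\gamma_i .$$

**Concentration.** We claim that, outside an event of the stated probability,
$$\|Y^T\Theta\|\le\delta,\qquad\|\Xi\|^2\le1+\delta,\qquad\|Y^TW\Xi\|\le\delta^2/\sqrt\nu .\tag{12}$$
The first bound is (F2), since $d\ge C_0r/2$. It implies $\|W^TY\|^2\le(1+\delta)/\nu$.

For the others, condition on $W$ and all regressors $V^Tg$. The blocks of $\Xi$ are then independent centered Gaussians with covariances $d^{-1}\widehat C_j^{-1}\otimes\Sigma_j$. Here $\widehat C_j$ is the sample covariance of the $b$ whitened regressors, and the residual covariance satisfies $\Sigma_j\preceq(1+\theta\|W_j^TY\|^2)I$.

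We have $\theta\le(m/r)^{1/3}$, and hence $b\ge\frac\delta2m^{1/3}r^{2/3}$. For large $m/r$, (F1), (F2) and a union bound give
$$\|\widehat C_j-I\|\le\delta^2,\qquad \theta\|W_j^TY\|^2\le\delta^2\qquad\text{for all }j,$$
except with probability $Cme^{-cm^{1/3}}$. On this event the covariance of $\Xi$ is at most $(1+3\delta^2)/d$ times the identity. Apply (F3) and (F1) to $\Xi$ and to its projection on $\operatorname{range}(W^TY)$, which has dimension at most $l$. Since $l/d\le1/C_0$, the last two bounds in (12) hold except with probability $Ce^{-cd}$.

**Contraction.** From (12), $\|\Theta\|\le3\sqrt\nu$. Also $\Theta^TW=(\nu-1)Y^TW$, so $\|\Theta^TW\Xi\|\le\delta^2\sqrt\nu$. Using $\|D\Gamma\|\le\delta\sqrt\mu$ and $\|\rho\|^2\le\delta t$, we get
$$\|Y^T\mathcal E\|=O(\delta^2\sqrt\mu),\qquad\mathcal E^T\mathcal E\preceq t\Gamma+O(\delta^2t)I .$$
Because $V^T\mathcal E=0$, the first estimate also bounds $X^T\mathcal E$ and $X_\perp^T\mathcal E$. By (11),
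$$X^T\widetilde VC^{-1}=I+D^2\Gamma+O(\delta^2),$$
and the Gram matrix of $(I-XX^T)\widetilde VC^{-1}$ is at most
$$T(I-C^2\Gamma)^2+t\Gamma+O(\delta^2t)I .$$
The new squared tangent is $\|(I-XX^T)\widetilde V(X^T\widetilde V)^{-1}\|^2$. With $x_i=t_i/t\in[0,1]$, it is therefore at most
$$t\max_i\big[x_i+\gamma_i(1-2x_i)\big]+O(\delta^2t).$$
If $x_i\le1/2$, the bracket is at most $1/2+\delta$. If $x_i\ge1/2$, then (10) bounds it by $x_i+\delta x_i(1-2x_i)$. For $\delta\le1/4$ this is increasing in $x_i$ and equals $1-\delta$ at $x_i=1$. So the bracket is at most $1-\delta$ in both cases, and the proposition holds for a suitable absolute $C_1$. ∎

### B.5 Proof of Theorem 4.1

**Lemma 2 (Initialization).** *Under the assumptions of Theorem 4.1 and for large $C_0$, a tracker can find $V$ with $\tan^2(V,X)\le m/(C_0r)$ with probability at least $1-\delta$. It uses $O(1)$ blocks and $O(m^2/(\theta^2r))$ columns, with constants depending on $\delta$ and $C_0$.*

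*Proof.* Draw a uniform frame $W_0$ with $d_0=4C_0r$ columns. By (F2), with probability at least $1-\delta/2$ the squared singular values of $W_0^TX$ lie in $[d_0/(2m),\,2d_0/m]$. Then $W_0^TQW_0$ has norm at most $2$, and its $l$-th eigengap is at least $\theta d_0/(2m)$.

Split $W_0$ into $O(C_0)$ groups of at most $\lfloor r/2\rfloor$ columns. Run one block of $b_0\ge r$ columns on each pair of groups. By (F1), the symmetric estimate of $W_0^TQW_0$ assembled from these blocks has expected spectral error $O(C_0^2\sqrt{r/b_0})$.

Take $b_0$ to be a large multiple of $m^2/(\theta^2r)$. By Markov's inequality, the error is at most a tenth of the gap with probability at least $1-\delta/2$. By the Davis–Kahan theorem, the top $l$ eigenvectors $V_0$ of the estimate then make angles of squared cosine at least $1/2$ with $\operatorname{range}(W_0^TX)$. So $V=W_0V_0$ satisfies
$$\sigma_{\min}(V^TX)^2\ge d_0/(4m)=C_0r/m .\qquad∎$$

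We now analyze Algorithm 1. Each stage multiplies $1/t$ by
$$\lambda=(1-\delta+C_1\delta^2)^{-1}=1+\delta+O(\delta^2).$$
So there are at most $1+(L+\log s)/\log\lambda=O(\delta^{-1}\log m)$ stages.

**Success.** In stage $k=0,1,\dots$ we have $d\ge\min\{m-l,\ \lambda^kC_0r/2\}$. The failure probabilities in Proposition 3 sum to at most $\delta$ if first $C_0$, and then $m/r$, is taken large enough. Together with Lemma 2, this gives $\tan^2(V,X)\le1/s$ at the end with probability at least $1-2\delta$. That inequality is equivalent to success.

**Columns.** Both $d/r$ and $b$ are large, so rounding costs a factor $1+O(\delta)$. A stage therefore uses at most
$$(1+O(\delta))\,\frac{\tau m^2}{\theta^2(r-l)}$$
columns. Since $\tau=\delta+\delta(1+\theta)/t$, summing the geometric series gives
$$\sum_{\text{stages}}\tau\le(1+O(\delta))\big(L+\log s+(1+\theta)s\big)\le(1+O(\delta))\Lambda .$$
The last step uses $\log s\le\delta s+\log(1/\delta)$ and $L$ large. For large $L$, the initialization uses at most $\delta N_*$ columns. The total is at most $(1+O(\delta))N_*$.

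**Blocks.** A stage uses $O(d/r)$ blocks. Over the stages with $t>1$, the values of $d$ sum to $O(m/\delta)$. The remaining $O((1+\log s)/\delta)$ stages have $d=m-l$. The total is $O_\delta\big((m/r)\log(1/\varepsilon)\big)$.

Dividing $\delta$ by a large absolute constant completes the proof. ∎
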